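# Almost-Sure Bounds for the LMS Algorithm over Long Time Frames Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kouritzin bounded, almost surely, the distance between a linear algorithm with constant gain $\epsilon$ and its averaged recursion over $O(\epsilon^{-\zeta})$ steps, $\zeta\le1$. We remove his positivity hypothesis in that range and extend the bound to $\zeta>1$. For the extension, the mean coefficient matrices must be symmetric, positive semidefinite and bounded in an average sense, but they may be singular and time varying. Under his moment conditions we find the exact worst-case rate for $1<\zeta<5/3$. Convergence is guaranteed precisely for $\zeta<9/7$ in general, and precisely for $\zeta<5/3$ when the optimal parameter has bounded variation. In the latter case, moment bounds for weighted sums give his original rate for all $\zeta<2$, and polynomial strong mixing with enough moments gives the iterated-logarithm rate. For the LMS algorithm with bounded, sufficiently fast $\phi$-mixing data and an optimum of bounded variation, the exact threshold is $\zeta=3$.**

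***Index Terms*—Adaptive filtering, almost-sure bounds, method of averaging, persistent excitation.**

## I. Introduction

An adaptive filter predicts a response $\psi_{k+1}\in\Re$ linearly from a regressor $Y_k\in\Re^d$ when the second moments that determine the best predictor are unknown and may change. The usual choice is the LMS algorithm

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\psi_{k+1}-Y_k^Th_k^\epsilon).\tag{1.1}$$

This is the case $A_k=Y_kY_k^T$, $b_k=\psi_{k+1}Y_k$ of

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon(b_k-A_kh_k^\epsilon).\tag{1.2}$$

With $\bar A_k=EA_k$ and $\bar b_k=Eb_k$, the averaged recursion is

$$g_{k+1}^\epsilon=g_k^\epsilon+\epsilon(\bar b_k-\bar A_kg_k^\epsilon).\tag{1.3}$$

Both start from a fixed nonrandom $h_0$. For $\gamma,\zeta>0$ we study

$$\Delta(\epsilon)=\max_{0\le k\le\gamma\epsilon^{-\zeta}}|h_k^\epsilon-g_k^\epsilon|.$$

Kouritzin [14, Proposition 2.1] proved that, for $\zeta\le1$, $\Delta(\epsilon)$ is almost surely (a.s.) of order $\epsilon^{1-\zeta/2}$ up to logarithmic factors. He assumed that each $A_k$ is symmetric and positive semidefinite, that the means are bounded on average, and that centered partial sums obey a moment bound. He also anticipated an iterated-logarithm rate under stronger conditions. Functional laws of the iterated logarithm were obtained under mixing hypotheses by Kouritzin and Heunis [15] and Kifer [13] for averaging, and by Joslin and Heunis [11] for (1.1). All of these concern $O(\epsilon^{-1})$ steps.

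Longer time frames are usually treated through persistent excitation and exponential stability, as in Guo and Ljung [7]. Without excitation the weights may drift [19]. For independent data and a fixed gain, some results need no excitation: see Bach and Moulines [1], and the inequalities for matrix products of Huang, Niles-Weed, Tropp and Ward [9] and Baghal [2]. The a.s. problem is different, because the data are dependent and one sample path must serve a continuum of gains.

In this paper we determine how long (1.2) follows (1.3) when neither excitation nor stationarity is assumed. For $\zeta\le1$ we obtain Kouritzin's bound with no symmetry or positivity assumption. For $\zeta>1$, suppose that the means are bounded and that the $\bar A_k$ are symmetric and positive semidefinite. Then $\Delta(\epsilon)\to0$ a.s. in the following ranges, and none of them can be enlarged.

| Data | Assumption on the optimum | Range |
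|---|---|---|
| Moment bound of [14] | none | $\zeta<9/7$ |
| The same, for LMS with bounded $E\psi_k^2$ | none | $\zeta<7/5$ |
| Moment bound of [14] | bounded variation | $\zeta<5/3$ |
| Moment bound for weighted sums | bounded variation | $\zeta<2$ |
| LMS, bounded data, $\sum\phi(s)^{1/2}<\infty$ | bounded variation | $\zeta<3$ |

The Bellman–Gronwall argument of [14] loses a factor exponential in $\epsilon^{1-\zeta}$. We replace it by an energy estimate and a second-order expansion of matrix products over dyadic intervals. The energy estimate is a version, for complex gains, of the $H^\infty$ inequality of Hassibi, Sayed and Kailath [8]. The expansion is in the spirit of Lyons [17] and Christ and Kiselev [3]. The grouping of gains and the series test come from [14], and the dyadic maximal bounds are of the Rademacher–Menshov type used there (see also [16]). The last row of the table uses Gordin's martingale decomposition [6] and Khas'minskii's moment argument [12].

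Section II states the conditions and results, Section III proves them, and Section IV discusses their scope. The Appendix contains three lemmas.

## II. Main Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. An interval $J$ is a finite set of consecutive nonnegative integers, and $|J|$ is its cardinality. Put $\tilde A_l=A_l-\bar A_l$ and $\tilde b_l=b_l-\bar b_l$. Each dependence condition below is imposed on every component $\{\xi_l\}$ of $\{\tilde A_l\}$ and $\{\tilde b_l\}$, and on every interval $J$.

**(C1)** For some $m\ge1$ and $c>0$, $\ \|\sum_{l\in J}\xi_l\|_{2m}\le c|J|^{1/2}$.

**(C1w)** For some $m\ge1$ and $c>0$, $\ \|\sum_{l\in J}a_l\xi_l\|_{2m}\le c|J|^{1/2}$ for all nonrandom $a_l\in[-1,1]$.

**(C1t)** (C1w) holds with $m>1$. Moreover, for some $\kappa\in(0,1]$, all such weights and all $t\ge1$,

$$P\Big(\Big|\sum_{l\in J}a_l\xi_l\Big|>c\sqrt{t|J|}\Big)\le c\,(e^{-t}+|J|^{-\kappa}).$$

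**(C2)** $\sup_N N^{-1}\sum_{l<N}(\|\bar A_l\|+|\bar b_l|)<\infty$.

**(C3)** Each $\bar A_l$ is symmetric and positive semidefinite, and $\sup_N N^{-1}\sum_{l<N}\|\bar A_l\|^\zeta<\infty$.

Conditions (C1) and (C2) are those of [14]. Condition (C3) is used only when $\zeta>1$. It limits the number of expanding steps, for which $\epsilon\|\bar A_l\|>2$; (C2) alone would allow of order $\epsilon^{1-\zeta}$ of them.

When $\zeta>1$, the possible growth of $g_k^\epsilon$ matters. We describe it by a *drift index* $\beta$, for which any applicable value below may be used:

- $\beta=1$, with no further assumption;
- $\beta=1/2$, if $\bar b_l=\bar A_l^{1/2}r_l$ with $\sup_N N^{-1}\sum_{l<N}|r_l|^2<\infty$;
- $\beta=0$, if $\bar b_l=\bar A_lf_l$ with $\sum_l|f_{l+1}-f_l|<\infty$, that is, if there is an optimum of bounded variation.

*Remark 2.1:* For (1.1) we have $|x^T\bar b_l|\le(E\psi_{l+1}^2)^{1/2}|\bar A_l^{1/2}x|$ for all $x$. Hence $\bar b_l=\bar A_l^{1/2}r_l$ with $|r_l|^2\le E\psi_{l+1}^2$, and $\beta=1/2$ applies whenever $E\psi_l^2$ is bounded.

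A *gauge* is a nondecreasing function $\chi:(0,\infty)\to[1,\infty)$. We put $T_\epsilon=\max\{1,\epsilon^{1-\zeta}\}$.

**Proposition 2.1:** *Let $\gamma,\zeta>0$. Assume (C2), and also (C3) if $\zeta>1$. Let $\beta$ be a drift index and let $\chi$ be a gauge with $\sum_i1/\chi(2^i)<\infty$. Then the following hold a.s. as $\epsilon\to0$.*

*(i) Under (C1), if $\zeta<5/3$,*

$$\Delta(\epsilon)=o\big(\epsilon^{1-\zeta/2}\,T_\epsilon^{\beta+1/4}\,\lambda_\epsilon\,\chi(\epsilon^{-\zeta})^{1/(2m)}\big),$$

*where $\lambda_\epsilon=\log(1/\epsilon)$ if both $m=1$ and $\zeta\le1$, and $\lambda_\epsilon=1$ otherwise.*

*(ii) Under (C1w), if $\zeta<2$,*

$$\Delta(\epsilon)=o\big(\epsilon^{1-\zeta/2}\,T_\epsilon^{\beta}\,\lambda_\epsilon\,\chi(\epsilon^{-\zeta})^{1/(2m)}\big),$$

*where $\lambda_\epsilon=\log(1/\epsilon)$ if $m=1$, and $\lambda_\epsilon=1$ otherwise.*

*(iii) Under (C1t), if $\zeta<2$,*

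$$\Delta(\epsilon)=O\big(\epsilon^{1-\zeta/2}\,T_\epsilon^{\beta}\sqrt{\log\log(1/\epsilon)}\big).$$

For $\zeta\le1$ we have $T_\epsilon=1$, so (i) contains [14, Proposition 2.1] and dispenses with its Condition (C0). For $\zeta>1$, the power of $\epsilon$ in (i) is $[5+4\beta-(3+4\beta)\zeta]/4$. It vanishes at $\zeta=9/7$, $7/5$ and $5/3$ for $\beta=1$, $1/2$ and $0$, respectively.

*Example 2.1:* If $\sup_k\sum_{l\ge k}|E\xi_k\xi_l|<\infty$, expanding the square gives (C1w) with $m=1$. Martingale differences bounded in $L^{2m}$ satisfy (C1w) by Burkholder's inequality.

*Example 2.2:* Suppose that $\sup_lE|\xi_l|^q<\infty$ for some $q>2$, and that the strong mixing coefficients are $O(l^{-a})$ with $a>q/(q-2)$. This includes [14, Example 2.4] with $m>1$. We verify (C1t).

Let $S=\sum_Ja_l\xi_l$, $n=|J|$ and $\theta=(a+1)q/(a+q)$, so that $\theta>2$. By Davydov's inequality, the absolute covariances of the summands add up to at most $C_0n$. Rio's Fuk–Nagaev inequality [18, Theorem 6.2 and its form for polynomial mixing rates] then gives, for $x>0$ and $r\ge1$,

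$$P(|S|\ge4x)\le4\Big(1+\frac{x^2}{rC_0n}\Big)^{-r/2}+\frac{Cn}{r}\Big(\frac rx\Big)^{\theta}.$$

Taking $r=\theta$ gives $P(|S|\ge y\sqrt n)\le Cy^{-\theta}$, and hence (C1w) for $2m<\theta$. Taking $r=2t$ and $x^2=2eC_0tn$ gives the bound $4e^{-t}+C(t/n)^{\theta/2-1}$. This is the tail condition for $t\le\sqrt n$, and larger $t$ follow by monotonicity.

For (1.1) itself one can go much further. Let $Z_k=(Y_k,\psi_{k+1})$ and $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$, with $\mathcal F_{-1}$ trivial. Put $\phi(0)=1$ and, for $s\ge1$,

$$\phi(s)=\sup_k\ \sup_{B\in\sigma(Z_j,\,j\ge k+s)}\|P(B\mid\mathcal F_k)-P(B)\|_\infty .$$

**Proposition 2.2:** *Consider (1.1). Suppose that the $Z_k$ are bounded by a constant and that $\sum_s\phi(s)^{1/2}<\infty$. Put $\Gamma_k^\epsilon=1+\max_{l\le k}|g_l^\epsilon|$. There is a nonrandom $C$ such that a.s., for all sufficiently small $\epsilon$ and all $k\le\epsilon^{-3}$,*

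$$|h_k^\epsilon-g_k^\epsilon|\le C\Big(\Gamma_k^\epsilon\sqrt{\epsilon\log(1/\epsilon)}+\epsilon^{3/2}k^{1/2}\Big).\tag{2.1}$$

*In particular, if $\beta=0$ applies and $\zeta<3$, then a.s.*

$$\Delta(\epsilon)=O\big(\sqrt{\epsilon\log(1/\epsilon)}+\epsilon^{(3-\zeta)/2}\big).\tag{2.2}$$

Our last result shows that Proposition 2.1(i) is exact for $\zeta>1$, including its series test, and that both terms of (2.2) are needed.

**Proposition 2.3:** *Fix $\gamma>0$. All upper limits below are taken as $\epsilon\to0$ and hold a.s.*

*(i) Let $1<\zeta<5/3$, $m\ge1$ and $\beta\in\{0,1/2,1\}$, and let $\chi$ be a gauge with $\sum_i1/\chi(2^i)=\infty$. There is an instance of (1.1) with $d=3$, bounded $Y_k$ and $b_k$, and drift index $\beta$, which satisfies (C1)–(C3) and for which*

$$\limsup\frac{\Delta(\epsilon)}{\epsilon^{1-\zeta/2}T_\epsilon^{\beta+1/4}\chi(\epsilon^{-\zeta})^{1/(2m)}}=\infty .$$

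*The responses are bounded if $\beta\le1/2$. For $\zeta=5/3$ and $\beta=0$ there is such an instance with $\limsup\Delta(\epsilon)>0$.*

*(ii) Let $2<\zeta\le3$. There is an instance of (1.1) with $d=2$, bounded 1-dependent data and $\bar b_k\equiv0$ for which $\limsup\Delta(\epsilon)/\epsilon^{(3-\zeta)/2}>0$.*

*(iii) Let $\zeta>1$. There is an instance of (1.1) with $d=1$, bounded i.i.d. data and $\bar b_k\equiv0$ for which $\limsup\Delta(\epsilon)/\sqrt{\epsilon\log(1/\epsilon)}>0$.*

*Remark 2.2:* Take $A_l\equiv0$ and let the $b_l$ be independent signs, as in [14, (2.6)]. The classical law of the iterated logarithm shows that Proposition 2.1(iii) is exact for $\beta=0$ and that convergence fails at $\zeta=2$. Together with Proposition 2.3 and the monotonicity of $\Delta$ in $\zeta$, this shows that every range in the table of Section I is exact.

## III. Proofs of Propositions 2.1–2.3

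The letters $C,c$ denote positive nonrandom constants that do not depend on the gain or on time indices.

### Proof of Proposition 2.1

Put $p=2m$. Let $\alpha=1/4$ in case (i) and $\alpha=0$ in cases (ii) and (iii). For $i\ge2$ define

$$\delta=2^{-i/\zeta},\qquad\mathcal E_i=(2^{-1/\zeta}\delta,\delta],\qquad\nu=i+\nu_0,\qquad n=2^\nu,$$

where $\nu_0\ge0$ is a fixed integer with $2^{\nu_0}>2\gamma$. Then $\gamma\epsilon^{-\zeta}<n$ for $\epsilon\in\mathcal E_i$. Put

$$T=T_\delta,\qquad G=T^\beta,\qquad\rho_i=\delta n^{1/2}T^\alpha .$$

We have $1+\delta n\le CT$. The restrictions on $\zeta$ say exactly that $\rho_i$ decreases geometrically in $i$.

Fix a closed disc $\mathcal K$ in the open right half-plane whose interior contains $[2^{-1/\zeta},1]$. We allow complex gains $z=\delta w$ with $w\in\mathcal K$.

*Step 1: The averaged system.* Let $g_l(z)$ solve (1.3) with gain $z$, and put

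$$\Phi_{[a,b)}=(I-z\bar A_{b-1})\cdots(I-z\bar A_a).$$

For $J=[a,b)\subset[0,n)$ let $t_J=1+\delta\sum_{l\in J}\|\bar A_l\|$, so that $t_J\le CT$. We claim that the three sequences

$$\Phi_{[a,l)},\qquad\Phi_{[l+1,b)},\qquad g_l(z)/G\qquad(l\in J)\tag{3.1}$$

are bounded by $C$ and have total variation at most $Ct_J^{1/2}$. All the products $\Phi_J$ are also bounded by $C$.

If $\zeta\le1$, then $\delta\sum_{l<n}(\|\bar A_l\|+|\bar b_l|)\le C$, and the claim follows from $1+x\le e^x$.

If $\zeta>1$, we use Lemma A.1 with $B_l=\delta\bar A_l$. It applies because (C3) gives $\sum_{l<n}\|B_l\|^\zeta\le C\delta^\zeta n\le C$. The columns of the first sequence solve the homogeneous recursion. The rows of the second solve it with the $B_l$ in reverse order. For the third sequence we apply the lemma on $[0,n)$ as follows.

- If $\beta=1$, take $x_l=g_l(z)$ and $s_l=z\bar b_l$.
- If $\beta=1/2$, take $x_l=g_l(z)$ and write $z\bar b_l=wB_l^{1/2}(\delta^{1/2}r_l)$.
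- If $\beta=0$, take $x_l=g_l(z)-f_l$ and $s_l=f_l-f_{l+1}$.

In each case the quantity $R$ of the lemma is at most $CG$. This proves the claim.

*Step 2: First-order terms.* Define $(d+1)\times(d+1)$ matrices

$$\bar\Pi_l=\begin{pmatrix}I-z\bar A_l&0\\0&1\end{pmatrix},\qquad V_l=z\begin{pmatrix}-\tilde A_l&(\tilde b_l-\tilde A_lg_l(z))/G\\0&0\end{pmatrix},$$

and put $\Pi_l=\bar\Pi_l+V_l$. For $z=\epsilon$, the matrix $\Pi_l$ maps $(h_l^\epsilon-g_l^\epsilon,G)$ to $(h_{l+1}^\epsilon-g_{l+1}^\epsilon,G)$, while $\bar\Pi_l$ fixes $(0,G)$. In the notation of Lemma A.3, therefore,

$$|h_k^\epsilon-g_k^\epsilon|\le G\,\|\Pi_{[0,k)}-\bar\Pi_{[0,k)}\|.\tag{3.2}$$

Let $X_J(z)$ be the first-order term defined in that lemma. Each of its entries is $z$ times a sum of boundedly many expressions $\sum_{l\in J}a_l\xi_l$. The weights $a_l$ are nonrandom products of at most two entries of the sequences (3.1), possibly multiplied by $\pm1$ or $1/G$. They are thus bounded by $C$ and have variation at most $Ct_J^{1/2}$. Lemma A.2 in case (i), and (C1w) in the other cases, give

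$$\big\|\,\|X_J(z)\|\,\big\|_p\le C\delta|J|^{1/2}t_J^\alpha .$$

Since $X_J$ is a polynomial in $z$, Cauchy's formula gives

$$X_J^*:=\sup_{\epsilon\in\mathcal E_i}\|X_J(\epsilon)\|\le C\int_{\partial\mathcal K}\|X_J(\delta w)\|\,|dw|.\tag{3.3}$$

By Minkowski's inequality,

$$\|X_J^*\|_p\le C\delta|J|^{1/2}t_J^\alpha\le C\rho_i(|J|/n)^{1/2}.\tag{3.4}$$

*Step 3: The remainder.* Let $\mu_i$ and $\tau_i$ be the quantities $\mu$ and $\tau$ of Lemma A.3, with $X_J^*$ in place of $\|X_J\|$. By (3.4), $E\tau_i^2\le C\nu\rho_i^2$. Hence

$$\sum_iE(\nu^2\tau_i^2/\rho_i)\le C\sum_i\nu^3\rho_i<\infty .$$

It follows that a.s. $\nu^2\tau_i^2=o(\rho_i)$, and in particular $\nu\tau_i\to0$. Lemma A.3 and (3.2) show that a.s., for large $i$,

$$\sup_{\epsilon\in\mathcal E_i}\Delta(\epsilon)\le CG\big(\mu_i+o(\rho_i)\big).\tag{3.5}$$

*Step 4: Parts (i) and (ii).* The partition $\mathcal D_{\nu-s}$ has $2^s$ members, so (3.4) gives

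$$\Big\|\max_{J\in\mathcal D_{\nu-s}}X_J^*\Big\|_p\le C\rho_i\,2^{-s(1/2-1/p)}.\tag{3.6}$$

Summing over $s$ yields $\|\mu_i\|_p\le C\rho_i$ if $p>2$, and $\|\mu_i\|_2\le C\nu\rho_i$ if $p=2$.

In case (i) with $p=2$ and $\zeta>1$, the factor $\nu$ can be removed. By (C2), the average of $t_J$ over $\mathcal D_j$ is at most $1+C\delta2^j$. The first inequality in (3.4) and the concavity of the square root then give

$$E\max_{J\in\mathcal D_j}(X_J^*)^2\le C\delta^2n\,(1+\delta2^j)^{1/2}.$$

Therefore $\|\mu_i\|_2\le C\delta n^{1/2}(\nu+T^{1/4})\le C\rho_i$.

In every case $\|\mu_i\|_p\le C\rho_i\lambda_\delta$. Consequently

$$E\sum_i\frac{(\mu_i/(\rho_i\lambda_\delta))^p}{\chi(2^i)}<\infty,$$

so $\mu_i=o(\rho_i\lambda_\delta\chi(2^i)^{1/p})$ a.s. For $\epsilon\in\mathcal E_i$, the gains $\epsilon$ and $\delta$ are comparable and $2^i\le\epsilon^{-\zeta}$. Thus (3.5) proves (i) and (ii).

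*Step 5: Part (iii).* For $S=\sum_Ja_l\xi_l$ with $a_l\in[-1,1]$, Condition (C1t) and the Cauchy–Schwarz inequality give

$$E\big(|S|-c\sqrt{t|J|}\big)^+\le C|J|^{1/2}(e^{-t/2}+|J|^{-\kappa/2}).$$

By (3.3), $X_J^*$ is at most $C\delta$ times an average of such variables $|S|$. Convexity therefore gives a constant $C_1$ such that

$$E\big(X_J^*-C_1\delta\sqrt{t|J|}\big)^+\le C\delta|J|^{1/2}(e^{-t/2}+|J|^{-\kappa/2}).$$

Let $s_0=\lfloor\kappa\nu/4\rfloor$. For $1\le s\le s_0$ and $J\in\mathcal D_{\nu-s}$, use this inequality with $t=2s+4\log i$. The thresholds, one for each level, add up to

$$C_1\rho_i\sum_{s\le s_0}2^{-s/2}\sqrt{2s+4\log i}\le C\rho_i\sqrt{\log i}.$$

The expected excesses of all these intervals add up to at most

$$C\rho_i\sum_{s\le s_0}2^{s/2}\big(e^{-s}i^{-2}+2^{-\kappa(\nu-s)/2}\big)\le C\rho_i\big(i^{-2}+2^{-\kappa\nu/4}\big).$$

By (3.6), the levels $s>s_0$ contribute at most $C\rho_i2^{-s_0(1/2-1/p)}$ to $E\mu_i$. Hence $\mu_i\le\rho_i(C\sqrt{\log i}+W_i)$, where $W_i\ge0$ and $\sum_iEW_i<\infty$. Part (iii) now follows from (3.5). $\square$

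### Proof of Proposition 2.2

Take $\epsilon$ so small that $\epsilon|Y_l|^2\le1$ for all $l$. We omit the superscript $\epsilon$. Inequality (A.1) gives

$$|h_k|^2+\epsilon\sum_{l<k}(Y_l^Th_l)^2\le|h_0|^2+\epsilon\sum_{l<k}\psi_{l+1}^2 .\tag{3.7}$$

Using Remark 2.1 for $g_k$, we deduce

$$|h_k|^2+|g_k|^2\le C(1+\epsilon k),\qquad\sum_{l<k}|h_{l+1}-h_l|^2\le C\epsilon(1+\epsilon k).\tag{3.8}$$

*Step 1: Decomposition.* Fix $1\le k\le\epsilon^{-3}$ and a coordinate vector $u$. With $z=\epsilon$, put $u_l=\Phi_{[l+1,k)}^Tu$ for $l<k$, and $u_l=0$ for $l\ge k$. Let $q_l=(u_l^TY_l)^2$ and $v_l=Eq_l=u_l^T\bar A_lu_l$. Applying (A.1) backwards in time gives

$$|u_l|\le1,\qquad\sum_lv_l\le1/\epsilon.\tag{3.9}$$

The error satisfies

$$h_{l+1}-g_{l+1}=(I-\epsilon\bar A_l)(h_l-g_l)+\epsilon(\tilde b_l-\tilde A_lh_l).$$

Hence $u^T(h_k-g_k)=\epsilon\sum_{l<k}W_l^TH_l$, where

$$H_l=(-h_l,1),\qquad W_l=(u_l^TY_l)Z_l-E[(u_l^TY_l)Z_l].$$

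Note that $H_l$ is $\mathcal F_{l-1}$-measurable. Define

$$U_l=\sum_{j\ge l}E[W_j\mid\mathcal F_{l-1}],\qquad M_l=W_l+U_{l+1}-U_l .$$

The $M_l$ are martingale differences, and $U_0=U_k=0$. Summation by parts gives

$$u^T(h_k-g_k)=\epsilon\sum_{l<k}M_l^TH_l+\epsilon\sum_{l=1}^{k-1}U_l^T(H_l-H_{l-1}).\tag{3.10}$$

*Step 2: A variance bound.* For $j\ge l$, the conditional law of $Z_j$ given $\mathcal F_{l-1}$ differs from its law by a signed measure of total mass at most $2\phi(j-l+1)$ in absolute value. It follows that $|U_l|+|M_l|\le C$. Applying the Cauchy–Schwarz inequality to that measure also gives

$$|E[W_j\mid\mathcal F_{l-1}]|^2\le C\phi(j-l+1)\big(E[q_j\mid\mathcal F_{l-1}]+v_j\big).$$

A second application, now to the sum over $j$, gives

$$|U_l|^2\le C\sum_{j\ge l}\phi(j-l+1)^{1/2}\big(E[q_j\mid\mathcal F_{l-1}]+v_j\big).$$

Put

$$S_l=|U_l|^2+E[|M_l|^2\mid\mathcal F_{l-1}],\qquad\hat v_l=\sum_{s\ge0}\phi(s)^{1/2}v_{l+s}.$$

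We have $|W_l|^2\le C(q_l+v_l)$, and $E[q_j\mid\mathcal F_{i-1}]\le v_j+C\phi(l-i)$ for $i\le l\le j$. Therefore

$$E[S_l\mid\mathcal F_{i-1}]\le C\big(\hat v_l+\phi(l-i)\big),\qquad i\le l.\tag{3.11}$$

By (3.9), $\hat v_l\le C$ and $\sum_l\hat v_l\le C/\epsilon$. We can thus cut $[0,k)$ into at most $C/\epsilon$ consecutive intervals $J$, each with $\sum_J\hat v_l\le C$. By (3.11), there is a constant $C_1$ such that

$$E\Big[\sum_{l\in J,\ l\ge i}S_l\ \Big|\ \mathcal F_{i-1}\Big]\le C_1\qquad(i\in J).$$

Each $S_l$ is $\mathcal F_{l-1}$-measurable, and

$$\Big(\sum_JS_l\Big)^r\le r!\sum_{l_1\le\dots\le l_r}S_{l_1}\cdots S_{l_r}.$$

Conditioning successively, we find $E[(\sum_JS_l)^r\mid\mathcal F_{a-1}]\le r!\,C_1^r$, where $a=\min J$. The conditional expectation of $\exp(\sum_JS_l/(2C_1))$ is therefore at most $2$. Multiplying over the intervals and using Markov's inequality, we obtain

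$$P\Big(\sum_{l<k}S_l>C_2/\epsilon\Big)\le e^{-1/\epsilon}.\tag{3.12}$$

*Step 3: A fixed gain.* Outside the event in (3.12), the Cauchy–Schwarz inequality and (3.8) bound the last term of (3.10) by $d^{-1/2}C_3\,\epsilon(1+\epsilon k)^{1/2}$, for a constant $C_3$. Put $L=2C_3+2$ and

$$N=\sum_{l<k}M_l^TH_l\,\mathbf 1\{|h_l|\le L\Gamma_k\}.$$

The increments of this martingale are at most $CL\Gamma_k$, and its predictable variation is at most $CL^2\Gamma_k^2\sum_{l<k}S_l$.

Freedman's inequality [5] states that a martingale $N$ with increments bounded by $B$ and predictable variation $V$ satisfies

$$P(|N|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2Bx)\}.$$

With (3.12), it shows that $\epsilon|N|\le C\Gamma_k\sqrt{\epsilon\log(1/\epsilon)}$ outside an event of probability $C\epsilon^9$.

Take the union of the exceptional events over $k\le\epsilon^{-3}$ and over the coordinates. Outside an event of probability $C\epsilon^6$, the following then holds for every such $k$. If $|h_l|\le L\Gamma_k$ for all $l<k$, then

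$$|h_k-g_k|\le C\Gamma_k\sqrt{\epsilon\log(1/\epsilon)}+C_3\epsilon(1+\epsilon k)^{1/2}.\tag{3.13}$$

For small $\epsilon$, the right side is at most $\Gamma_k+2C_3$, so that $|h_k|\le L\Gamma_k$. Since $\Gamma_k$ is nondecreasing, induction proves (3.13) for all $k\le\epsilon^{-3}$.

*Step 4: All gains.* By the Borel–Cantelli lemma, (2.1) holds a.s. along $\epsilon_j=j^{-1/5}$ for large $j$. Given $\epsilon\in[\epsilon_{j+1},\epsilon_j]$, put $\epsilon'=\epsilon_{j+1}$, so that $\epsilon-\epsilon'\le C\epsilon^6$. We have

$$h_{l+1}^\epsilon-h_{l+1}^{\epsilon'}=(I-\epsilon'A_l)(h_l^\epsilon-h_l^{\epsilon'})+(\epsilon-\epsilon')(b_l-A_lh_l^\epsilon).$$

The matrices $I-\epsilon'A_l$ are contractions, and (3.8) gives $|h_l^\epsilon|\le C/\epsilon$. Hence $|h_k^\epsilon-h_k^{\epsilon'}|\le C\epsilon^2$ for $k\le\epsilon^{-3}$. The same bound holds for $g_k$, and hence for $\Gamma_k$. This proves (2.1).

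If $\beta=0$ applies, then $|g_{l+1}-f_{l+1}|\le|g_l-f_l|+|f_{l+1}-f_l|$. So $\Gamma_k^\epsilon$ is bounded, and (2.2) follows. $\square$

### Proof of Proposition 2.3(i)

*Step 1: Construction.* Let $e_3=(0,0,1)$ and $h_0=e_3$. Block $i$ consists of the times in $[3\cdot2^i,6\cdot2^i)$, grouped into $n=2^i$ triples. The data vanish before a block $i_0$, which we take large.

Let $\sigma_i$ be independent symmetric random variables with $E|\sigma_i|^{2m}\le1$ and $|\sigma_i|\le i$. Define $\epsilon_i$ by $\gamma\epsilon_i^{-\zeta}=6n$, and in block $i$ put

$$\eta=(\epsilon_in)^{-1/2},\qquad\theta=\epsilon_i\eta,\qquad\omega=\sigma_i\theta^{1/2}/\eta .$$

Then $\eta^{-2}\asymp T_{\epsilon_i}$ and $|\omega|/\eta\asymp|\sigma_i|\epsilon_i^{(5-3\zeta)/4}$. For $i\ge i_0$ we therefore have $\epsilon_i\le\eta\le1/2$ and $|\omega|\le\eta/2$.

For $0\le j\le n$ let

$$v_j=(\cos j\theta,\sin j\theta,0),\qquad u_j=(-\sin j\theta,\cos j\theta,0).$$

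Put $F=0$ if $\beta=0$, and $F=\eta^{-2\beta}$ otherwise. The three pairs (regressor, response) of triple $j$ are

$$(v_j,\,0),\qquad(\eta u_j+\omega e_3,\,0),\qquad\Big(\sqrt{\eta^2-\omega^2}\,e_3,\ \frac{\eta^2F}{\sqrt{\eta^2-\omega^2}}\Big).$$

The regressors are bounded, and $b_l$ is nonrandom with $|b_l|\le1$. So (C2) and (C3) hold. The responses vanish if $\beta=0$ and are bounded if $\beta=1/2$, so the drift index $\beta$ applies.

To check (C1), note that the $(3,3)$ entries of $\tilde A_l$ cancel within each triple. The only other nonzero entries come from $\eta\omega(u_je_3^T+e_3u_j^T)$. Over $L$ consecutive triples of block $i$, their sum has norm at most

$$C\eta|\omega|\min\{L,1/\theta\}\le C|\sigma_i|L^{1/2}.$$

The block lengths grow geometrically, so Minkowski's inequality gives (C1).

*Step 2: The averaged path.* Run the algorithm with $\epsilon=\epsilon_i$. Since $E\omega=0$, the vector $g_k$ is a nonnegative multiple of $e_3$. Let $\bar y_j$ be that multiple at the start of triple $j$ of block $i$.

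If $\beta=0$, then $\bar y_j\ge\exp(-2\sum_{i'\le i}\epsilon_i/\epsilon_{i'})\ge c$. If $\beta>0$, then $\bar y_{j+1}\ge(1-1/n)\bar y_j+F/n$. In both cases

$$\bar y_j\ge c_1\eta^{-2\beta}\qquad(n/2\le j<n).\tag{3.14}$$

*Step 3: The deviation.* Write the random iterate at the start of triple $j$ as $x_j+y_je_3$, with $x_j\perp e_3$. With $\Delta=\Delta(\epsilon_i)$, we have $|x_j|\le\Delta$ and $|y_j-\bar y_j|\le\Delta$ for $j\le n$. Direct computation gives

$$x_{j+1}=Q_jx_j-\epsilon\eta\omega\,y_ju_j,\qquad Q_j=I-\epsilon v_jv_j^T-n^{-1}u_ju_j^T .$$

Put $w_j=u_j-\eta v_j$. Since $\epsilon\eta^2=1/n$ and $\epsilon\le\eta$,

$$w_{j+1}=w_j-\theta v_j+O(1/n),\qquad\epsilon v_j^Tw_{j+1}=-\theta+O(1/n).$$

The two terms in $\theta$ cancel, so $Q_jw_{j+1}=w_j+O(1/n)$. Also $u_j^Tw_{j+1}=\cos\theta-\eta\sin\theta\ge1/2$, and this number does not depend on $j$. Summing $w_{j+1}^Tx_{j+1}-w_j^Tx_j$ over $n/2\le j<n$, we obtain

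$$\epsilon\eta|\omega|\,\Big|\sum_{n/2\le j<n}y_j\Big|\le C\Delta .$$

By (3.14), either $\Delta\ge c_1\eta^{-2\beta}/2$, or every $y_j$ in this sum is at least $c_1\eta^{-2\beta}/2$. Since $\epsilon\eta n=1/\eta$ and $|\omega|\le\eta/2$, both alternatives imply

$$\Delta(\epsilon_i)\ge c\,\eta^{-2\beta}|\omega|/\eta\ge c\,|\sigma_i|\,\epsilon_i^{1-\zeta/2}T_{\epsilon_i}^{\beta+1/4}.\tag{3.15}$$

*Step 4: Choice of $\sigma_i$.* Put $\chi_i=\chi(\epsilon_i^{-\zeta})$ and $\chi_i'=\chi_i(1+\sum_{j\le i}1/\chi_j)$. By monotonicity, $\sum1/\chi_i=\infty$, so $\chi_i'/\chi_i\to\infty$. By the Abel–Dini theorem, $\sum1/\chi_i'=\infty$. This series still diverges when restricted to the indices with $\chi_i'\le i^2$.

For those indices let $|\sigma_i|=(\chi_i')^{1/(2m)}$ with probability $1/\chi_i'$. In all other cases let $\sigma_i=0$. A.s. infinitely many $\sigma_i$ are nonzero, and (3.15) proves the first assertion.

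For $\zeta=5/3$, take $\sigma_i=\pm c_2$, with $c_2\le1$ small enough that $|\omega|\le\eta/2$. Then (3.15) gives $\Delta(\epsilon_i)\ge c$. $\square$

### Proof of Proposition 2.3(ii) and (iii)

For (ii), let $h_0=0$. Block $i$ now consists of the times in $[2\cdot2^i,4\cdot2^i)$, grouped into $n=2^i$ pairs. Define $\epsilon_i$ by $\gamma\epsilon_i^{-\zeta}=4n$, and put $\eta=(\epsilon_in)^{-1/2}$. The data vanish in the initial blocks, where $\eta>1$.

Each pair of steps receives its own independent sign $\sigma_j$. Its data are $Y=(1,0)$, $\psi=\sigma_j$, followed by $Y=(1,\sigma_j\eta)$, $\psi=0$. These data are bounded and 1-dependent, and $g_k\equiv0$.

With $\epsilon=\epsilon_i$, the iterate $(x_j,y_j)$ at the start of pair $j$ of block $i$ satisfies

$$x_{j+1}=(1-\epsilon)^2x_j+\epsilon\sigma_j(1-\epsilon-\eta y_j),$$

$$y_{j+1}=(1-1/n)y_j-\epsilon^2\eta-\epsilon\eta(1-\epsilon)\sigma_jx_j .$$

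By (3.7), $x_j^2+y_j^2\le4\eta^{-2}$. Hence $Ex_{j+1}^2\le(1-\epsilon)Ex_j^2+C\epsilon^2$. Since $\epsilon n\asymp\epsilon^{1-\zeta}$, it follows that $Ex_j^2\le C\epsilon$ for $j\ge n/2$.

Consequently, $y_n-(1-1/n)^{n/2}y_{n/2}$ is the sum of two terms. One is nonrandom, of modulus at least $c\epsilon^2\eta n=c\epsilon/\eta$. The other is a martingale sum of variance at most $Cn\epsilon^3\eta^2=C\epsilon^2$. By Chebyshev's inequality, the second exceeds half the first in modulus with probability at most $C\eta^2$, which is summable in $i$. So a.s., for large $i$,

$$\Delta(\epsilon_i)\ge c\,\epsilon_i/\eta\ge c\,\epsilon_i^{(3-\zeta)/2}.$$

For (iii), let $h_0=0$ and $Y_k\equiv1$, and let the $\psi_k$ be independent signs. Summing (1.1) over an interval $J$ of length $\lfloor1/\epsilon\rfloor$ within the time frame gives $\epsilon|\sum_J\psi_{l+1}|\le3\Delta(\epsilon)$.

For a small constant $c$ and small $\epsilon$, the binomial moderate deviation estimate shows that $|\sum_J\psi_{l+1}|\ge c\sqrt{\epsilon^{-1}\log(1/\epsilon)}$ with probability at least $\epsilon^{(\zeta-1)/2}$. There are of order $\epsilon^{1-\zeta}$ disjoint such intervals, so all of them fail with probability at most $\exp(-c\epsilon^{(1-\zeta)/2})$. The Borel–Cantelli lemma along $\epsilon=2^{-i}$ completes the proof. $\square$

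## IV. Discussion

The factor $T_\epsilon^{1/4}$ has a geometric source. A positive semidefinite system cannot expand a vector, but it can turn one through an angle of order $T_\epsilon^{1/2}$ while losing only a fixed fraction of its length. Condition (C1) permits weak noise that oscillates in step with this rotation, and Proposition 2.3(i) exploits that resonance. Condition (C1w) excludes it. Thus the two conditions give the same bound for $\zeta\le1$ but different worst-case rates afterwards.

The threshold $\zeta=3$ has another source. Dependence between successive data produces a bias of order $\epsilon$, which is well known for stable recursions (see, for example, Huo, Chen and Xie [10]). In a weakly excited direction this bias can be amplified by $T_\epsilon^{1/2}$, which accounts for the second term of (2.1).

Some questions remain. We have not shown that Proposition 2.1(ii) and (iii) are optimal when $\beta>0$. For $\zeta\le1$, part (i) weakens the hypotheses of [14] but retains its logarithmic factors. Finally, we do not identify exact constants or sets of limit points, so at $\zeta=1$ the functional laws of [11], [13] and [15] are finer under their own hypotheses.

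## Appendix: Technical Results

The first lemma supplies the bounds in (3.1).

**Lemma A.1:** *Let $0<c_0\le1$, and let $w\in\mathbb C$ satisfy $\operatorname{Re}w\ge c_0$ and $|w|\le1/c_0$. Let $B_0,\dots,B_{n-1}$ be real symmetric positive semidefinite matrices with $\sum\|B_l\|^q\le Q$ for some $q\ge1$. Suppose that vectors in $\mathbb C^d$ satisfy*

$$x_{l+1}=x_l+w(B_l^{1/2}r_l-B_lx_l)+s_l,$$

*and put $R=|x_0|+(\sum|r_l|^2)^{1/2}+\sum|s_l|$. Then, for a constant $C=C(c_0,q,Q)$ and every interval $J\subset[0,n)$,*

$$\max_{l\le n}|x_l|\le CR,\qquad\sum_{l\in J}|x_{l+1}-x_l|\le CR\Big(1+\sum_{l\in J}\|B_l\|\Big)^{1/2}.$$

*Moreover, any single step with $w=1$, $s_l=0$ and $\|B_l\|\le1$ satisfies*

$$|x_{l+1}|^2+|B_l^{1/2}x_l|^2\le|x_l|^2+|r_l|^2.\tag{A.1}$$

*Proof:* Put $y_l=B_l^{1/2}x_l$, and first suppose that all $s_l$ vanish. Then

$$|x_{l+1}|^2\le|x_l|^2+2\operatorname{Re}\big(w\,y_l^*(r_l-y_l)\big)+|w|^2\|B_l\|\,|r_l-y_l|^2 .$$

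This gives (A.1) at once. In general it gives

$$|x_{l+1}|^2\le|x_l|^2-c_0|y_l|^2+c_0^{-3}|r_l|^2+2c_0^{-2}\|B_l\|(|r_l|^2+|y_l|^2).$$

When $\|B_l\|\le c_0^3/4$, it follows that

$$|x_{l+1}|^2+\tfrac12c_0|y_l|^2\le|x_l|^2+C|r_l|^2.$$

There are at most $Q(4/c_0^3)^q$ other indices. For each of them $\|B_l\|\le Q^{1/q}$, so the same inequality holds with $C|x_l|^2$ in place of $|x_l|^2$. Iteration yields

$$\max_l|x_l|+\Big(\sum_l|y_l|^2\Big)^{1/2}\le CR.$$

This bound extends to nonzero $s_l$ by superposition, since each $s_l$ acts as an initial condition at time $l+1$. Finally,

$$|x_{l+1}-x_l|\le|w|\,\|B_l\|^{1/2}(|r_l|+|y_l|)+|s_l|,$$

and the Cauchy–Schwarz inequality bounds the variation. $\square$

The next lemma measures the cost of weights under (C1).

**Lemma A.2:** *Assume (C1). If nonrandom complex weights on $J$ satisfy $|a_l|\le1$ and have total variation at most $K$, then*

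$$\Big\|\sum_{l\in J}a_l\xi_l\Big\|_{2m}\le C\sqrt{(1+K)|J|}.$$

*Proof:* By taking positive and negative parts of the real and imaginary parts, we may assume that $0\le a_l\le1$. The set $J_s=\{l\in J:a_l>s\}$ has $N(s)$ maximal subintervals, and counting upcrossings gives $\int_0^1N(s)\,ds\le1+K$. By (C1) and the Cauchy–Schwarz inequality, $\|\sum_{J_s}\xi_l\|_{2m}\le c\sqrt{N(s)|J|}$. Since $\sum_Ja_l\xi_l=\int_0^1\sum_{J_s}\xi_l\,ds$, the result follows from Minkowski's and Jensen's inequalities. $\square$

The last lemma is deterministic and replaces the Bellman–Gronwall inequality.

**Lemma A.3:** *Let $n=2^\nu$, and let $\Pi_l=\bar\Pi_l+V_l$, $0\le l<n$, be square matrices. For $J=[a,b)$ put $\Pi_J=\Pi_{b-1}\cdots\Pi_a$, define $\bar\Pi_J$ likewise, and let*

$$X_J=\sum_{l\in J}\bar\Pi_{[l+1,b)}V_l\bar\Pi_{[a,l)} .$$

*Suppose that $\|\bar\Pi_J\|\le M$ for all $J\subset[0,n)$, where $M\ge1$. Let $\mathcal D_j$ be the partition of $[0,n)$ into intervals of length $2^j$, and put*

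$$\mu=\sum_{j<\nu}\max_{J\in\mathcal D_j}\|X_J\|,\qquad\tau^2=\max_{j<\nu}\sum_{J\in\mathcal D_j}\|X_J\|^2 .$$

*If $4M^2\nu\tau\le1$, then*

$$\max_{k<n}\|\Pi_{[0,k)}-\bar\Pi_{[0,k)}\|\le2M^2\mu+4M^4\nu^2\tau^2 .$$

*Proof:* Put $D_J=\Pi_J-\bar\Pi_J$ and $R_J=D_J-X_J$. Then $R_J=0$ when $|J|=1$. If $J'$ and $J''$ are the left and right halves of $J$, then

$$R_J=\bar\Pi_{J''}R_{J'}+R_{J''}\bar\Pi_{J'}+D_{J''}D_{J'} .$$

Iterating, $R_J$ is the sum of the terms $D_{K''}D_{K'}$ over all dyadic $K\subset J$ with $|K|\ge2$, each multiplied on either side by a single interval product of the $\bar\Pi_l$. With $\sigma_j^2=\sum_{J\in\mathcal D_j}\|D_J\|^2$, this gives, for $j<\nu$,

$$\sum_{J\in\mathcal D_j}\|R_J\|\le\frac{M^2}2\sum_{i<j}\sigma_i^2,\qquad\sigma_j\le\tau+\frac{M^2}2\sum_{i<j}\sigma_i^2 .$$

Because $2M^2\nu\tau\le1$, induction gives $\sigma_j\le2\tau$. Hence $\|D_J\|\le\|X_J\|+2M^2\nu\tau^2$ for every dyadic $J$ of length less than $n$.

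For $k<n$, write $[0,k)$ as a union of consecutive dyadic intervals $J_r=[k_{r-1},k_r)$ of distinct lengths. Then

$$\sum_r\|D_{J_r}\|\le S:=\mu+2M^2\nu^2\tau^2,\qquad D_{[0,k)}=\sum_r\bar\Pi_{[k_r,k)}D_{J_r}\Pi_{[0,k_{r-1})} .$$

So $\Theta=\max_{k<n}\|D_{[0,k)}\|$ satisfies $\Theta\le M(M+\Theta)S$. Since $\mu\le\nu\tau$, we have $S\le3/(8M^2)$. Therefore $MS\le1/2$ and $\Theta\le2M^2S$. $\square$

## References

[1] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," arXiv:1306.2119, 2013.

[2] S. Baghal, "A matrix concentration inequality for products," arXiv:2008.05104, 2020.

[3] M. Christ and A. Kiselev, "Maximal functions associated to filtrations," *J. Funct. Anal.*, vol. 179, pp. 409–425, 2001.

[4] Yu. A. Davydov, "Convergence of distributions generated by stationary stochastic processes," *Theory Probab. Appl.*, vol. 13, pp. 691–696, 1968.

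[5] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[6] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, pp. 1174–1176, 1969.

[7] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1388–1402, 1995.

[8] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, 1996.

[9] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," arXiv:2003.05437, 2020.

[10] D. Huo, Y. Chen, and Q. Xie, "Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes," arXiv:2210.00953, 2022.

[11] J. A. Joslin and A. J. Heunis, "Law of the iterated logarithm for a constant-gain linear stochastic gradient algorithm," *SIAM J. Control Optim.*, vol. 39, pp. 533–570, 2000.

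[12] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, pp. 309–318, 1959.

[13] Yu. Kifer, "Some strong limit theorems in averaging," arXiv:2209.10364, 2022.

[14] M. A. Kouritzin, "On almost-sure bounds for the LMS algorithm," *IEEE Trans. Inform. Theory*, vol. 40, pp. 372–383, 1994.

[15] M. A. Kouritzin and A. J. Heunis, "A law of the iterated logarithm for stochastic processes defined by differential equations with a small parameter," *Ann. Probab.*, vol. 22, pp. 659–679, 1994.

[16] T. L. Lai and W. Stout, "Limit theorems for sums of dependent random variables," *Z. Wahrscheinlichkeitstheorie Verw. Gebiete*, vol. 51, pp. 1–14, 1980.

[17] T. J. Lyons, "Differential equations driven by rough signals," *Rev. Mat. Iberoamericana*, vol. 14, pp. 215–310, 1998.

[18] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer, 2017.

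[19] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 34, pp. 868–879, 1986.
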